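# The Price of a Full Buffer: Tight Worst-Case Bounds for Strongly Convex Bilevel Coreset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The bilevel coreset method BCSR of Hao, Ji and Liu learns sample weights under a top-$K$ regularizer, and then stores exactly $K$ samples with equal weights. Its analysis guarantees stationarity, but leaves open how good the stored coreset can be. We determine the worst case up to absolute constants, for $n\ge 2K$ losses that are each smooth and strongly convex with condition number $\kappa$, in unrestricted dimension.

In normalized units, the best equally weighted set of exactly $K$ distinct samples has worst-case excess loss $\Theta(\min\{\kappa/K,\ 1/K+\kappa^2/K^3\})$. Uniform sampling already attains this rate. For $K\ge2$, the lower bound persists even when the unsmoothed relaxation has a unique solution, with $K$ nonzero weights and zero excess loss. Allowing unequal weights, or merely allowing empty slots, improves the rate to $\Theta(1/K+\kappa/K^2)$. This is a gain of order $K$ when $\kappa\ge K^2$.

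The main tool is a formula for the worst-case excess loss of an arbitrary weight vector. It is tight up to constants whenever at most half of the weights exceed $1/\kappa$.

## 1 Introduction

A rehearsal-based continual learner replaces each batch of past data by a few stored samples. Such a coreset is useful if the model trained on it also has small loss on the whole batch. Borsos et al. [2] express this requirement as a bilevel problem with a cardinality constraint, and Zhou et al. [19] give a probabilistic relaxation.

Hao, Ji and Liu [8] propose Bilevel Coreset Selection via Regularization (BCSR). It optimizes a probability vector over the batch and rewards the mass of its $K$ largest entries. It then draws $K$ distinct samples from this vector and stores them without weights. They prove that an $\epsilon$-stationary point is found with complexity $O(1/\epsilon^4)$. We ask what could be guaranteed about the loss of the stored coreset if both the solver and the sampling step were made optimal.

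There are two difficulties. First, replay buffers are small, so the regime $K<\kappa$ matters, while the standard $O(1/K)$ bound for smooth strongly convex losses requires $K\gtrsim\kappa$ [10]. Second, a lower bound must defeat every subset, including one chosen with full knowledge of the data.

We address both by studying arbitrary weights. Let $u$ be the uniform vector. The quantity that governs a weight vector $w$ is

$$
R(w)=\frac{\|w-u\|^2}{s(w)},\qquad s(w)=\frac1\kappa+\sum_{i=1}^n\frac{w_i}{(1+\kappa w_i)^2}. \tag{1}
$$

The numerator is the usual sampling variance. The denominator shows that a sample protects most against ill conditioning when its weight is $1/\kappa$. A much lighter sample has little effect on training. A much heavier one can be fitted individually, without helping the samples that were left out.

All our results assume that each loss is smooth and strongly convex with condition number $\kappa$, and use the normalization of Section 3. The contributions are as follows.

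- We prove that assigning the entries of $w$ to the samples at random gives expected excess loss $O(R(w))$. If at most half of the entries exceed $1/\kappa$, we construct quadratic losses on which every assignment has excess loss $\Omega(R(w))$.

- We obtain the minimax rates in Table 1. For $K\ge2$, we also construct an instance on which the unsmoothed BCSR problem has a perfect solution, but every possible rounding to $K$ equal weights suffers the rate in the first row.

- We give two rules that attain the improved rate $1/K+\kappa/K^2$ without inspecting the data. One assigns weight $1/\kappa$ to half of the buffer, for $\kappa\ge K\ge2$. The other randomizes the number of stored samples.

- We show that the first-row lower bound holds in dimension $O(\kappa^2K^3\log n)$ for general losses. At $\kappa=K^2$, quadratic losses need dimension exponential in $K$ to attain it.

**Table 1:** Minimax excess loss up to absolute constants, for $n\ge2K$ and unrestricted dimension.

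| Permitted output | Rate |
|---|---|
| Exactly $K$ distinct samples, equal weights (BCSR's output) | $\frac1K\min\{\kappa,\ 1+\kappa^2/K^2\}$ |
| At most $K$ samples, equal or arbitrary weights | $\frac1K(1+\kappa/K)$ |
| Top-$K$ mass at least $\tau$, for $n\ge\kappa$ and $2K/n\le\tau\le1$ | $\frac{\tau^2}K\min\{1+\kappa/K,\ \frac1{1-\tau}\}$ |

## 2 Related Work

**Bilevel Coreset Selection** Borsos et al. [2] give an $O(1/K)$ guarantee when the outer objective is smooth and convex in the weights. Convexity in the weights does not follow from convexity of the losses. Hao et al. [8] do not need it, but their guarantee concerns stationarity. We bound the outer loss without assuming convexity in the weights.

**Data Selection** For $\kappa=1$, selection reduces to the Euclidean approximate Carathéodory problem, whose $1/K$ rate for squared error is classical; see [12]. Hanneke et al. [7] study optimal data selection for empirical risk minimization (ERM). Among other results, they show that $d+1$ weighted samples reproduce the minimizer of strictly convex losses in dimension $d$. Zhang [18] and Liu and Wang [11] study linear regression at budgets between $d$ and $2d$. We consider budgets below the dimension and determine the dependence on $\kappa$.

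**Stability of ERM** Our upper bound builds on replace-one stability [3, 14] and the self-bounding property of smooth losses [15]. Liu and Tong [10] obtain a dimension-free $O(1/K)$ bound for $K\gtrsim\kappa$, under weaker smoothness assumptions than ours.

The closest earlier bound in form is that of Mourtada and Rosasco [13]. Their bias bound for ridge regression contains a factor of the form $(1+\kappa/K)^2$, without a matching lower bound. We show that such a factor is necessary over the class of smooth strongly convex losses when $K\ge\sqrt\kappa$. We do not claim this for ridge regression itself. The ERM lower bounds in [4, 6] are stated for Lipschitz losses and random samples, whereas ours apply to optimally selected samples. To our knowledge, formula (1) and the separation between the first two rows of Table 1 are new.

## 3 Minimax Formulation for Bilevel Coreset Selection

An *instance* consists of losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$. Each is $\mu$-strongly convex and has an $L$-Lipschitz gradient, and $\kappa=L/\mu$. Let $\bar\theta$ minimize $F=\frac1n\sum_i\ell_i$, and suppose $\frac1n\sum_i\|\nabla\ell_i(\bar\theta)\|^2\le\sigma^2$. For $w$ in the probability simplex $\Delta^n$, define

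$$
\theta^*(w)=\arg\min_\theta\sum_iw_i\ell_i(\theta),\qquad \mathcal E(w)=F(\theta^*(w))-F(\bar\theta).
$$

Replacing $\ell_i(\theta)$ by $\frac{\mu}{\sigma^2}\ell_i(\bar\theta+\frac\sigma\mu\theta)$, we assume throughout that

$$
\mu=\sigma=1,\qquad\bar\theta=0.
$$

Every bound on $\mathcal E$ is multiplied by $\sigma^2/\mu$ in the original units.

Let $\mathrm{top}_K(w)$ be the sum of the $K$ largest entries of $w$. Up to an additive constant, BCSR solves

$$
\min_{w\in\Delta^n}\ n\,\mathcal E(w)-\lambda\,\mathbb E_z\,\mathrm{top}_K(w+\delta z), \tag{2}
$$

where $z$ is Gaussian noise. Write $u_S$ for the uniform distribution on a nonempty set $S\subseteq[n]$, so that $u=u_{[n]}$. The pseudocode of [8] stores a vector $u_S$ with $|S|=K$.

For a set $W\subseteq\Delta^n$ of permitted outputs, define

$$
\mathsf M(W)=\sup_{\text{instances}}\ \min_{w\in W}\mathcal E(w).
$$

The supremum is taken at fixed $n$ and $\kappa$, over all dimensions. A lower bound on $\mathsf M(W)$ applies to every method with outputs in $W$, regardless of running time.

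**Discussion and Comparison with Prior Works** Our curvature assumptions are those of [8, Assumptions 1 and 2], evaluated at the vertices of the simplex. Their further Lipschitz conditions hold for quadratic losses on bounded sets. The formulation of [2] permits at most $K$ nonzero weights. BCSR enlarges this set during optimization, and then restricts it to exactly $K$ equal weights when sampling. Table 1 measures the effect of each change.

## 4 Algorithm Design

Formula (1) suggests reserving some slots for samples of weight $1/\kappa$, which we call *anchors*.

> **Algorithm 1** Anchored buffer
>
> **Input:** budget $K\ge2$, condition number $\kappa\ge K$, integer $1\le r\le K/2$
>
> 1. Draw $K$ distinct samples in uniformly random order.
> 2. Give weight $1/\kappa$ to each of the first $r$.
> 3. Divide the remaining mass equally among the other $K-r$.

If weights cannot be stored, or $\kappa$ is unknown, we randomize the size instead.

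> **Algorithm 2** Partly filled buffer
>
> **Input:** budget $K$
>
> 1. Draw $k$ uniformly from $\{\lceil K/2\rceil,\dots,K\}$.
> 2. Return $u_S$ for a uniformly random set $S$ of size $k$.

Algorithm 2 applies the idea of online-to-batch conversion [5] to follow-the-leader. If the model has a large loss on the next sample, then adding that sample increases a bounded potential. This can happen at one particular size, but it cannot happen at most sizes.

## 5 Theoretical Analysis

For a permutation $\pi$, let $w^\pi$ give weight $w_i$ to sample $\pi(i)$. The symbol $\asymp$ and the letter $c>0$ hide only absolute constants.

**Theorem 1.** *Let $n\ge2$, $\kappa\ge1$ and $w\in\Delta^n$.*

*(a) On every instance, a uniformly random $\pi$ satisfies $\mathbb E\,\mathcal E(w^\pi)\le16R(w)$.*

*(b) If at most $n/2$ entries of $w$ exceed $1/\kappa$, there is an instance with quadratic losses on which $\mathcal E(w^\pi)\ge2^{-22}R(w)$ for every $\pi$.*

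For such weights, the best assignment to the samples is, in the worst case, only a constant factor better than a random one. The choice of the weights themselves can matter much more.

**Theorem 2.** *Let $n\ge2K$. On every instance, the expected excess loss is at most $128\kappa/(rK)$ for Algorithm 1, under its input conditions, and at most $\frac6K(1+\frac\kappa K)$ for Algorithm 2.*

**Corollary 1.** *Let $n\ge2K$ and $\kappa\ge1$.*

*(a) For exactly $K$ equal weights,*

$$
\mathsf M(\{u_S:|S|=K\})\asymp\frac1K\min\Big\{\kappa,\ 1+\frac{\kappa^2}{K^2}\Big\}.
$$

*(b) For at most $K$ samples,*

$$
\mathsf M(\{u_S:1\le|S|\le K\})\asymp\mathsf M(\{w:\|w\|_0\le K\})\asymp\frac1K\Big(1+\frac\kappa K\Big).
$$

*(c) If also $n\ge\kappa$ and $2K/n\le\tau\le1$, then, with $1/0=\infty$,*

$$
\mathsf M(\{w:\mathrm{top}_K(w)\ge\tau\})\asymp\frac{\tau^2}K\min\Big\{1+\frac\kappa K,\ \frac1{1-\tau}\Big\}.
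$$

Part (a) has three regimes. The rate is $\kappa/K$ for $K\le\sqrt\kappa$, then $\kappa^2/K^3$ for $\sqrt\kappa\le K\le\kappa$, and finally $1/K$. The lower bound also holds in expectation for ERM on $K$ independent draws, since for $n\ge2K^2$ the draws are distinct with probability at least $1/2$.

Part (c) shows that, on large batches, a top-$K$ mass of $0.99$ is always compatible with excess loss $O(1/K)$. A large value of the regularizer therefore does not certify a good coreset. The next result shows that even a perfect solution does not.

**Corollary 2.** *Let $K\ge2$, $n\ge2K$ and $\kappa\ge1$. There are a quadratic instance and a vector $w^\circ\in\Delta^n$ such that:*

*(i) $w^\circ$ has exactly $K$ nonzero entries, all within a factor of two of each other, and $\mathcal E(w^\circ)=0$.*

*(ii) For every $\lambda>0$, $w^\circ$ is the unique global minimizer of (2) at $\delta=0$, and the global minimizers converge to $w^\circ$ as $\delta\to0$.*

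*(iii) Every set $S$ of size $K$ has $\mathcal E(u_S)\ge\frac cK\min\{\kappa,\ 1+\kappa^2/K^2\}$.*

These quadratic instances have large dimension. Our last theorem reduces the dimension for general losses and limits how far it can be reduced for quadratics.

**Theorem 3.** *Let $n\ge2K$ and $\kappa\ge1$.*

*(a) The lower bound of Corollary 1(a) holds on an instance, not necessarily quadratic, of dimension $O(\kappa^2K^3\log n)$.*

*(b) On every quadratic instance of dimension $d$, a uniformly random set $S$ of size $K$ satisfies, with probability at least $1/2$,*

$$
\mathcal E(u_S)\le\frac4K\Big(1+\frac{8\kappa\log(4d)}K\Big).
$$

In particular, at $\kappa=K^2$ a quadratic instance attaining Corollary 1(a) must have $d=e^{\Omega(K)}$.

## 6 Conclusion

For smooth strongly convex losses in unrestricted dimension, with $n\ge2K$, no improvement to BCSR's solver, regularizer or sampler can beat the worst-case rate of uniform sampling while the output consists of exactly $K$ equal weights. Changing the output gains a factor of order $\min\{K,\ 1+\kappa/K\}$, and no coreset of size at most $K$ gains more.

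These statements concern the upper-level loss on one batch. They do not describe forgetting across tasks or typical performance with neural networks, and the constants have not been optimized.

## A Proof of Theorem 1

After subtracting constants, write

$$
\ell_i(\theta)=\tfrac12\|\theta\|^2+\langle g_i,\theta\rangle+h_i(\theta),\qquad g_i=\nabla\ell_i(0).
$$

Each $h_i$ is nonnegative, convex and $\kappa$-smooth, with $h_i(0)=0$. Moreover $\sum_ig_i=0$ and $\frac1n\sum_i\|g_i\|^2\le1$. Put $g(w)=\sum_iw_ig_i$. For $\theta=\theta^*(w)$,

$$
\mathcal E(w)=\tfrac12\|\theta\|^2+\frac1n\sum_ih_i(\theta). \tag{3}
$$

The elementary properties (P1)–(P3) used below are proved in Appendix F.

### A.1 The upper bound

Let $\theta=\theta^*(w^\pi)$, $a_i=\mathbb E\,h_{\pi(i)}(\theta)$ and $V=\frac n{n-1}\|w-u\|^2$. By (P2) and (P3),

$$
\mathbb E\|\theta\|^2\le V,\qquad\sum_iw_ia_i\le\frac V4,\qquad\mathbb E\,\mathcal E(w^\pi)\le\frac{\kappa V}2. \tag{4}
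$$

Fix $i\ne j$, put $\gamma=w_i-w_j$, and let $\theta'$ be the minimizer after exchanging $\pi(i)$ and $\pi(j)$. Set $f_l=\langle g_l,\cdot\rangle+h_l$ and

$$
G=\tfrac12\|\cdot\|^2+w_j(f_{\pi(i)}+f_{\pi(j)})+\sum_{l\ne i,j}w_lf_{\pi(l)}.
$$

The two objectives are $G+\gamma f_{\pi(i)}$ and $G+\gamma f_{\pi(j)}$. Since $G$ is $1$-strongly convex,

$$
\|\theta-\theta'\|\le\|\nabla G(\theta)-\nabla G(\theta')\|\le|\gamma|\big(\|\nabla f_{\pi(i)}(\theta)\|+\|\nabla f_{\pi(j)}(\theta')\|\big).
$$

The pairs $(\pi(i),\theta)$ and $(\pi(j),\theta')$ have the same law. Minkowski's inequality and (P1) therefore give

$$
(\mathbb E\|\theta-\theta'\|^2)^{1/2}\le2|\gamma|\big(1+\sqrt{2\kappa a_i}\big).
$$

Now compare $\sqrt{h_{\pi(j)}}$ at $\theta$ and $\theta'$, using the same two tools. This yields

$$
\sqrt{a_j}\le(1+2\kappa|\gamma|)\sqrt{a_i}+\sqrt{2\kappa}\,|\gamma|.
$$

If $w_j\le1/\kappa$, then $1+2\kappa|\gamma|\le3(1+\kappa w_i)$, so

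$$
a_j\le18(1+\kappa w_i)^2a_i+4\kappa(w_i-w_j)^2. \tag{5}
$$

This also holds trivially for $i=j$.

Let $p_i=w_i/(1+\kappa w_i)^2\le1/(4\kappa)$ and $p=\sum_ip_i\le1$. Multiplying (5) by $p_i$ and summing over $i$ gives $pa_j\le\frac92V+\sum_i(w_i-w_j)^2$. Since $\frac1n\sum_{i,j}(w_i-w_j)^2=2\|w-u\|^2$,

$$
\frac pn\sum_{j:\,w_j\le1/\kappa}a_j\le\frac{13}2V.
$$

For every other $j$ we have $p/n\le1/(4\kappa)\le w_j/4$. By (4), these indices contribute at most $V/16$ to $\frac pn\sum_ja_j$. Combining these bounds with (3) and (4),

$$
\Big(p+\frac1\kappa\Big)\mathbb E\,\mathcal E(w^\pi)\le\Big(\frac12+\frac{13}2+\frac1{16}+\frac12\Big)V\le16\|w-u\|^2.
$$

This proves part (a).

### A.2 A family of quadratic instances

The coordinates will be indexed by sets of samples, and sample $j$ will tie the coordinate $T\cup\{j\}$ to the coordinate $T$. This use of the subset lattice, analyzed through a test vector and a flow, is inspired by Belovs's learning graphs [1].

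Fix $D\ge1$ and $c_1,\dots,c_D\in(0,1]$. Let $\mathcal T=\{T\subseteq[n]:|T|\le D\}$. For $x\in\mathbb R^{\mathcal T}$, define

$$
q_j(x)=x^\top Q_jx=\sum_{T\not\ni j,\ |T|<D}\big(x_{T\cup\{j\}}-c_{|T|+1}x_T\big)^2.
$$

The squares involve disjoint pairs of coordinates, so $0\preceq Q_j\preceq2I$.

Let $m=(\kappa-1)/2$, and let $P$ be an orthogonal projection on $\mathbb R^n$ with $Pu=0$. On $\mathbb R^{\mathcal T}\otimes\mathbb R^n$, set

$$
\ell_j(\theta)=\tfrac12\big\langle\theta,((I+mQ_j)\otimes I)\theta\big\rangle-\langle e_\emptyset\otimes Pe_j,\theta\rangle.
$$

The Hessians lie between $I$ and $\kappa I$. The gradients at zero sum to zero and have norm at most one. Hence this is a normalized instance.

Given $w$, put

$$
\rho_j=mw_j,\qquad A=I+\sum_j\rho_jQ_j,\qquad x=A^{-1}e_\emptyset.
$$

Then $\theta^*(w)=x\otimes Pw$, and

$$
\mathcal E(w)=\tfrac12\|Pw\|^2\,\Gamma(w),\qquad\Gamma(w)=\|x\|^2+\frac mn\sum_jq_j(x). \tag{6}
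$$

Both $\Gamma(w)$ and $x_\emptyset$ are independent of $P$ and invariant under permutations of $w$.

**Lemma 1.** *Let $b\ge1$, $D=1$ and $c_1^2=1/b$. If $\sum_j\min\{\rho_j,1\}\le b$ and at least $n/2$ indices have $\rho_j\le1$, then $x_\emptyset\ge1/2$ and*

$$
\Gamma(w)\ge\frac14\Big(1+\frac m{8b}\Big).
$$

*Proof.* Solving $Ax=e_\emptyset$ gives

$$
x_{\{j\}}=\frac{\rho_j}{1+\rho_j}c_1x_\emptyset,\qquad x_\emptyset=\Big(1+\frac1b\sum_j\frac{\rho_j}{1+\rho_j}\Big)^{-1}\ge\frac12.
$$

Thus $q_j(x)=x_\emptyset^2/(b(1+\rho_j)^2)$, which is at least $x_\emptyset^2/(4b)$ for at least half of the indices. ∎

**Lemma 2.** *Let $S=\{j:\rho_j>1\}$, $k=|S|$ and*

$$
b=1+\sum_{j\in S}\rho_j^{-1}+\sum_{j\notin S}\rho_j.
$$

*If $32b\le k\le n/2$, then $D$ and $c_1,\dots,c_D$ can be chosen so that $x_\emptyset\ge1/4$ and $\Gamma(w)\ge m/(2^{16}b)$.*

*Proof.* Take $D=\lfloor k/(32b)\rfloor$, so that $k/(64b)\le D\le k/(32b)$. Let $\nu_0=\psi_0=1$, and for $1\le t\le D$ define

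$$
\nu_t=\frac1{\sqrt{tD}},\qquad\psi_t=\sqrt{\nu_t\Big/\binom kt},\qquad c_t=\frac{\psi_t}{\psi_{t-1}}.
$$

Then $c_t^2\nu_{t-1}=t\nu_t/(k-t+1)$. Since $\nu_t$ is nonincreasing and $D\le k/2$, we have $c_t\le1$. The estimates $\sum_{t\le D}t^{-1/2}\le2\sqrt D$ and $\frac23D\le\sum_{t\le D}\sqrt{t/D}\le D$ give

$$
\sum_{t=1}^D\nu_t\le2,\qquad\sum_{t=1}^D\frac1{t\nu_t}\le2D,\qquad\frac{2D}{3k}\le\sum_{t=1}^Dc_t^2\nu_{t-1}\le\frac{2D}k. \tag{7}
$$

*Step 1: the coordinate $x_\emptyset$ is large.* Let $z_T=\psi_{|T|}$ for $T\subseteq S$, and $z_T=0$ otherwise. Then $\|z\|^2\le3$. For $j\in S$ we have $q_j(z)=0$. For $j\notin S$ we have $q_j(z)=\sum_tc_t^2\nu_{t-1}\le2D/k$. Hence $z^\top Az\le3+2Db/k\le4$. By Cauchy–Schwarz,

$$
1=z_\emptyset^2=(z^\top Ax)^2\le4\,x^\top Ax=4x_\emptyset.
$$

*Step 2: the samples in $S$ force mass onto every level.* Let $\alpha_t$ be the average of $x_T/\psi_t$ over all $T\subseteq S$ with $|T|=t$. In particular, $\alpha_0=x_\emptyset$.

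Consider the pairs $(T,j)$ with $T\subseteq S$, $|T|=t-1$ and $j\in S\setminus T$. There are $N_t=t\binom kt$ of them, and each $j\in S$ is the second entry of $N_t/k$. Averaging over these pairs gives

$$
\alpha_t-\alpha_{t-1}=\frac1{N_t\psi_t}\sum_{(T,j)}\big(x_{T\cup\{j\}}-c_tx_T\big).
$$

Apply Cauchy–Schwarz over all triples $(t,T,j)$ with weights $\rho_j$. Using $N_t\psi_t^2=t\nu_t$ and (7),

$$
\Big(\sum_{t=1}^D|\alpha_t-\alpha_{t-1}|\Big)^2
\le\Big(\sum_{j\in S}\rho_jq_j(x)\Big)\Big(\frac1k\sum_{j\in S}\frac1{\rho_j}\Big)\sum_{t=1}^D\frac1{t\nu_t}
\le x_\emptyset\,\frac{2Db}k\le\frac{x_\emptyset}{16}.
$$

By Step 1, the last expression is at most $x_\emptyset^2/4$. Thus $\alpha_t\ge x_\emptyset/2\ge1/8$ for every $t$. Jensen's inequality now gives

$$
\sum_{T\subseteq S,\ |T|=t}x_T^2\ge\frac{\nu_t}{64},\qquad0\le t\le D. \tag{8}
$$

*Step 3: each sample outside $S$ pays for this mass.* Fix $j\notin S$. Define vectors indexed by the sets $T\not\ni j$ with $|T|<D$:

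$$
y_T=x_{T\cup\{j\}},\qquad\xi_T=c_{|T|+1}x_T.
$$

For $i\ne j$, each square in $q_i$ involves two sets that either both contain $j$ or both omit it. The rows of $Ax=e_\emptyset$ indexed by sets containing $j$ therefore read

$$
(I+B)y+\rho_j(y-\xi)=0
$$

for some $B\succeq0$. It follows that $\|y\|\le\frac{\rho_j}{1+\rho_j}\|\xi\|\le\frac12\|\xi\|$. By (8) and (7),

$$
q_j(x)=\|y-\xi\|^2\ge\frac{\|\xi\|^2}4\ge\frac1{256}\sum_{t=1}^Dc_t^2\nu_{t-1}\ge\frac D{384k}.
$$

At least $n/2$ indices lie outside $S$, so $\Gamma(w)\ge mD/(768k)\ge m/(2^{16}b)$. ∎

### A.3 The lower bound

Under the hypothesis of part (b), we claim that the parameters can be chosen so that

$$
x_\emptyset\ge\frac14,\qquad\Gamma(w)\ge\frac{2^{-21}}{s(w)}. \tag{9}
$$

If $\kappa<2$, then $\sum_j\rho_j<1$ and $s(w)>1/2$. Lemma 1 with $b=1$ proves (9).

Suppose $\kappa\ge2$, and define $k$ and $b$ as in Lemma 2. Since $\rho_j>1$ implies $w_j>1/\kappa$, we have $k\le n/2$. If $k\ge32b$, apply Lemma 2. Otherwise $\sum_j\min\{\rho_j,1\}\le33b$, and we apply Lemma 1 with parameter $33b$. In both cases $x_\emptyset\ge1/4$ and $\Gamma(w)\ge m/(2^{16}b)$.

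It remains to compare $b$ with $s(w)$. For $w_j>0$, put $y=\kappa w_j$, so that $y/4\le\rho_j\le y/2$. Considering $y\le3$ and $y\ge3$ separately,

$$
\min\{\rho_j,1/\rho_j\}\le\min\{y/2,\ 4/y\}\le\frac{8y}{(1+y)^2}.
$$

Hence $b\le8\kappa s(w)$. Together with $m\ge\kappa/4$, this proves (9).

Finally, take $P=P_0:=I-\frac1n\mathbf 1\mathbf 1^\top$. Then $\|P_0w^\pi\|=\|w-u\|$ for every $\pi$, and (6) proves part (b). ∎

## B Proof of Theorem 2

**Algorithm 1.** Every weight is at most $2/K$, so $\|w-u\|^2\le\|w\|^2\le2/K$. The anchors give $s(w)\ge r/(4\kappa)$. Theorem 1(a) yields the stated bound.

**Algorithm 2.** Let $\pi$ be uniformly random and $S_k=\{\pi(1),\dots,\pi(k)\}$. Define

$$
\theta_k=\theta^*(u_{S_k}),\qquad\bar g_k=g(u_{S_k}),\qquad\Psi_k=\min_\theta\sum_{i\in S_k}\ell_i(\theta).
$$

Since $\ell_i(0)=0$ and $h_i\ge0$, we have $-\frac k2\|\bar g_k\|^2\le\Psi_k\le0$. By (P3), $-\frac12\le\mathbb E\Psi_k\le0$.

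For $k\le K$, put $j=\pi(k+1)$ and

$$
X_k=\frac k2\|\theta_{k+1}-\theta_k\|^2+h_j(\theta_{k+1}).
$$

Strong convexity gives $\Psi_{k+1}-\Psi_k\ge X_k+\langle g_j,\theta_{k+1}\rangle$. By exchangeability, (P2) and (P3),

$$
\mathbb E\langle g_j,\theta_{k+1}\rangle=\mathbb E\langle\bar g_{k+1},\theta_{k+1}\rangle\ge-\frac1{k+1}.
$$

The algorithm chooses among at least $K/2$ consecutive sizes, each at least $K/2$. Telescoping shows that the average of $\mathbb EX_k$ over these sizes is at most $3/K$.

By (P1) and Cauchy–Schwarz, $h_j(\theta_k)\le(1+\kappa/k)X_k$. Conditional on $S_k$, the index $j$ is uniform among the omitted samples. Splitting (3) into selected and omitted samples, and using (P2) and (P3), gives

$$
\mathbb E\,\mathcal E(u_{S_k})\le\frac1{2k}+\frac1{4k}+\Big(1+\frac\kappa k\Big)\mathbb EX_k.
$$

The average over $k$ is at most $\frac3{2K}+\frac3K(1+\frac{2\kappa}K)\le\frac6K(1+\frac\kappa K)$. ∎

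## C Proof of Corollary 1

**(a)** For $|S|=K$,

$$
\frac1{2K}\le\|u_S-u\|^2\le\frac1K,\qquad s(u_S)=\frac1\kappa+\Big(1+\frac\kappa K\Big)^{-2}.
$$

All such vectors are permutations of one another and have at most $n/2$ nonzero entries. Both bounds follow from Theorem 1.

**(b)** Algorithm 2 gives the upper bound for both classes. For the lower bound, use Lemma 1 with $b=K$ and $P=P_0$. Every $K$-sparse $w$ meets its hypotheses and has $\|P_0w\|^2=\|w\|^2-1/n\ge1/(2K)$. On this single instance, every such $w$ satisfies

$$
\mathcal E(w)\ge\frac1{16K}\Big(1+\frac{\kappa-1}{16K}\Big)\ge\frac1{256K}\Big(1+\frac\kappa K\Big).
$$

**(c)** For the lower bound, use Lemma 1 with $b=K+m(1-\tau)$ and $P=P_0$. If $\mathrm{top}_K(w)\ge\tau$, then $\sum_j\min\{\rho_j,1\}\le b$. At most $m\le n/2$ indices have $\rho_j>1$. Cauchy–Schwarz on the $K$ largest entries gives

$$
\|w-u\|^2\ge\frac{(\tau-K/n)^2}K\ge\frac{\tau^2}{4K}.
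$$

The bound follows from (6) and $m/b\ge\frac12\min\{m/K,\ 1/(1-\tau)\}$.

For the upper bound when $\tau<1$, take $w=\tau u_S+(1-\tau)u$ with $|S|=K$. At least $n/2$ entries equal $(1-\tau)/n\le1/\kappa$, so $s(w)\ge(1-\tau)/8$. Also $\|w-u\|^2\le\tau^2/K$. Theorem 1(a) gives the bound $128\tau^2/(K(1-\tau))$. This suffices when $\tau\le1/2$. When $1/2<\tau\le1$, part (b) supplies the other term of the minimum. ∎

## D Proof of Corollary 2

Choose disjoint sets $G_1,G_2\subseteq[n]$ of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. Let $y$ equal $1$ on $G_1$, $2$ on $G_2$ and $0$ elsewhere, and put $w^\circ=y/\|y\|_1$. Use the construction of Appendix A.2, with parameters that satisfy (9) for the vectors $u_S$ with $|S|=K$. Let $P$ project onto $\{\mathbf 1,y\}^\perp$. Part (i) follows from (6).

Since $\Gamma>0$, we have $\mathcal E(w)=0$ exactly when $w=\alpha\mathbf 1+\beta y$ for some $\alpha,\beta$. For such a probability vector, at most one of $\alpha$, $\alpha+\beta$ and $\alpha+2\beta$ vanishes. A $K$-sparse vector has at least $K$ zeros, while $|G_1|,|G_2|<K$. Thus $K$-sparsity forces $\alpha=0$.

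It follows that $w^\circ$ is the only vector with both $\mathcal E(w)=0$ and $\mathrm{top}_K(w)=1$. It is therefore the unique minimizer at $\delta=0$. As $\delta\to0$, the continuous objectives (2) converge uniformly on the compact simplex. This proves (ii).

For (iii), fix $S$ of size $K$, and write $r=P\mathbf 1_S=\mathbf 1_S-\alpha\mathbf 1-\beta y$. Choose a set $G_0$ of $K$ indices outside $G_1\cup G_2$ that contains $S\setminus(G_1\cup G_2)$. Draw $i_a$ uniformly from $G_a$, independently for $a=0,1,2$.

Let $p=|S\cap G_0|/K$. Then $S$ contains a fraction $1-p$ of $G_1\cup G_2$. So $i_0$ and an independent uniform element of $G_1\cup G_2$ differ in membership of $S$ with probability $p^2+(1-p)^2\ge1/2$. Consequently, $\mathbf 1_S$ is nonconstant on $\{i_0,i_1,i_2\}$ with probability at least $1/2$.

The coefficients $(1,-2,1)$ annihilate both $\mathbf 1$ and $y$ on these three indices. On the event above, $r_{i_0}-2r_{i_1}+r_{i_2}$ is therefore a nonzero integer. Hence

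$$
\frac12\le\mathbb E(r_{i_0}-2r_{i_1}+r_{i_2})^2\le6\sum_{a=0}^2\mathbb E\,r_{i_a}^2\le\frac{6\|r\|^2}{\lfloor K/2\rfloor}.
$$

This gives $\|Pu_S\|^2=\|r\|^2/K^2\ge1/(36K)$. Equations (6) and (9) complete the proof. ∎

## E Proof of Theorem 3

We use the published results (F1)–(F3), stated in Appendix F.

**(a)** First suppose $\kappa\ge9$, and put $\kappa_0=\kappa/9$. Take the instance of Appendix A.3 for the vectors $u_S$ with $|S|=K$, with condition number $\kappa_0$. Write $\theta_S=\theta^*(u_S)$ and $\mathcal X=\{0\}\cup\{\theta_S:|S|=K\}$.

The block of $\theta_S$ indexed by $\emptyset$ is $x_\emptyset(u_S-u)$, where $x_\emptyset\ge1/4$ does not depend on $S$. Distinct points of $\mathcal X$ are therefore at distance at least $1/(8K)$. By (P2), they all have norm at most one.

Let $f_j=\ell_j-\frac14\|\cdot\|^2$. This function is $\frac12$-strongly convex and $\kappa_0$-smooth, and $\|\nabla f_j\|\le2\kappa_0$ on $\mathcal X$. Averaging the standard inequalities for strong convexity and for smooth convexity gives

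$$
f_j(a)-f_j(b)-\langle\nabla f_j(b),a-b\rangle\ge\frac{\|a-b\|^2}8+\frac{\|\nabla f_j(a)-\nabla f_j(b)\|^2}{4\kappa_0}.
$$

Apply (F1) with $\varepsilon=1/(128\kappa_0K)$ to all vectors $a-b$, $\nabla f_j(a)$ and $\nabla f_j(a)-\nabla f_j(b)$, for $a,b\in\mathcal X$ and $j\in[n]$. There are $n^{O(K)}$ of them, so the map $\Phi$ has target dimension $O(\kappa^2K^3\log n)$.

The inner product above changes by at most $2\kappa_0\varepsilon\|a-b\|\le\|a-b\|^2/8$, and squared norms at most double. Thus

$$
f_j(a)-f_j(b)-\langle\Phi\nabla f_j(b),\Phi a-\Phi b\rangle\ge\frac{\|\Phi\nabla f_j(a)-\Phi\nabla f_j(b)\|^2}{8\kappa_0}.
$$

By (F2), there is a convex $4\kappa_0$-smooth function $\tilde f_j$ with value $f_j(a)$ and gradient $\Phi\nabla f_j(a)$ at $\Phi a$, for every $a\in\mathcal X$.

Set $\tilde\ell_j=\tilde f_j+\frac14\|\cdot\|^2$. These losses are $\frac12$-strongly convex, with condition number at most $8\kappa_0+1\le\kappa$. They satisfy $\nabla\tilde\ell_j(\Phi a)=\Phi\nabla\ell_j(a)$ on $\mathcal X$. By linearity, their full-data minimizer is $0$ and their minimizer on $S$ is $\Phi\theta_S$. We may take $\sigma^2=2$.

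By (3), the new excess loss on $S$ is at least

$$
\mathcal E(u_S)-\tfrac14\|\theta_S\|^2\ge\tfrac12\mathcal E(u_S).
$$

Normalization costs a further factor of four. Replacing $\kappa_0$ by $\kappa$ changes the rate by an absolute constant.

If $\kappa<9$, apply (F1) with $\varepsilon=1/2$ to the vectors $P_0e_j$ and $P_0u_S$. The losses $\frac12\|\theta\|^2-\frac12\langle\Phi P_0e_j,\theta\rangle$ form a normalized instance of dimension $O(K\log n)$. Every $S$ of size $K$ has excess loss at least $1/(32K)$, which suffices.

**(b)** Write $h_j(\theta)=\frac12\theta^\top H_j\theta$, with $0\preceq H_j\preceq\kappa I$. Let $\bar H$ and $H_S$ be the averages over $[n]$ and over $S$. Put $\Lambda=16\log(4d)$ and $t=\kappa\Lambda/K$. We claim that, with probability at least $3/4$,

$$
\mathcal E(u_S)\le(1+t/2)\|g(u_S)\|^2. \tag{10}
$$

If $K<\Lambda$, this always holds by (P2). Otherwise consider the matrices

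$$
X_j=(\bar H+tI)^{-1/2}(H_j+tI)(\bar H+tI)^{-1/2}.
$$

They have average $I$ and norm at most $1+\kappa/t\le2K/\Lambda$. By (F3), we have $\bar H\preceq2H_S+tI$ except with probability at most $de^{-\Lambda/16}=1/4$. On this event, (3) and (P2) give (10).

Finally, (P3) and Markov's inequality give $\|g(u_S)\|^2\le4/K$ with probability at least $3/4$. A union bound completes the proof. ∎

## F Properties and Cited Results

We keep the notation of Appendix A.

**Proposition 1.** *Every normalized instance has the following properties.*

*(P1) $\|\nabla h_i\|^2\le2\kappa h_i$, and $\sqrt{h_i}$ is $\sqrt{\kappa/2}$-Lipschitz.*

*(P2) For $\theta=\theta^*(w)$,*

$$
\|\theta\|\le\|g(w)\|,\qquad\sum_iw_ih_i(\theta)\le\tfrac14\|g(w)\|^2,\qquad\mathcal E(w)\le\tfrac\kappa2\|g(w)\|^2.
$$

*(P3) For uniformly random $\pi$, $\mathbb E\|g(w^\pi)\|^2\le\frac n{n-1}\|w-u\|^2$. In particular, $\mathbb E\|g(u_S)\|^2\le1/k$ for a uniformly random set $S$ of size $k$.*

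*Proof.* A gradient step of length $1/\kappa$ decreases $h_i$ by at least $\|\nabla h_i\|^2/(2\kappa)$. Since $h_i\ge0$, the first part of (P1) follows. Substituting it into the smoothness inequality gives

$$
h_i(y)\le\big(\sqrt{h_i(x)}+\sqrt{\kappa/2}\,\|y-x\|\big)^2,
$$

which is the second part.

For (P2), take the inner product of the optimality condition with $\theta$. Convexity gives $\langle\nabla h_i(\theta),\theta\rangle\ge h_i(\theta)$, so

$$
\|\theta\|^2+\sum_iw_ih_i(\theta)\le\|g(w)\|\,\|\theta\|.
$$

This implies the first two bounds. The third follows from the $\kappa$-smoothness of $F$.

For (P3), let $v=\frac1n\sum_i\|g_i\|^2\le1$. Since $\sum_ig_i=0$, we have $\mathbb E\langle g_{\pi(i)},g_{\pi(j)}\rangle=-v/(n-1)$ for $i\ne j$. Expanding $\mathbb E\|\sum_i(w_i-1/n)g_{\pi(i)}\|^2$ gives $\frac{nv}{n-1}\|w-u\|^2$. ∎

The following results are used only in Theorem 3.

**(F1) Johnson–Lindenstrauss lemma, in polarized form [9].** Given $N\ge2$ Euclidean vectors and $\varepsilon\in(0,1)$, there is a linear map $\Phi$ into dimension $O(\varepsilon^{-2}\log N)$ such that $|\langle\Phi a,\Phi b\rangle-\langle a,b\rangle|\le\varepsilon\|a\|\|b\|$ for all $a,b$ among them.

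**(F2) Smooth convex interpolation [16].** Given finitely many triples $(x_a,\gamma_a,f_a)$, there is a convex $L$-smooth function with value $f_a$ and gradient $\gamma_a$ at each $x_a$ if and only if, for all $a,b$,

$$
f_a-f_b-\langle\gamma_b,x_a-x_b\rangle\ge\frac{\|\gamma_a-\gamma_b\|^2}{2L}.
$$

**(F3) Matrix Chernoff bound without replacement [17, Theorem 2.2].** Let $X_1,\dots,X_n$ be positive semidefinite $d\times d$ matrices with average $I$ and norms at most $B$. For a uniformly random set $S$ of size $K$, the inequality $\frac1K\sum_{j\in S}X_j\succeq\frac12I$ fails with probability at most $de^{-K/(8B)}$.
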